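# Load fluctuations and the convergence time of a network allocation game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network allocation game of Fagnani and Franci, units store data on neighbors of limited capacity and rearrange it by log-linear learning. We ask whether the speed of this process can be read from the loads of the individual resources. For separable concave potentials, we prove that the relaxation time is polynomial in the size of the instance and in the inverse of the smallest equilibrium variance of a load. The exponent is absolute: it does not depend on the graph, the spare capacity or the noise. A converse holds when every resource is contested. As a consequence, under the strict Hall condition alone, there are linear tolls that barely change the equilibrium and make the dynamics converge in polynomial time.

## 1 Introduction

In a cooperative storage system, each unit backs up its data on its neighbors and offers them a limited amount of space in return. Fagnani and Franci [1] model this as a potential game with hard capacity constraints. They prove that noisy best response is ergodic under a strict Hall condition. Their argument brings a free slot to any prescribed resource and uses it to rearrange the data stored there. It gives no rate, and convergence can in fact take exponential time.

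This argument suggests a quantitative question. Since units move one at a time, the content of a resource can change only when its load changes. A resource whose load is almost constant may therefore trap the dynamics. *Is this the only obstruction, or can the network be trapped while every single load fluctuates?*

We show that, for concave potentials, it is the only obstruction. Let $\sigma^2$ be the smallest variance of a load under the Gibbs measure, capped at one. Let $L$ bound the number of units, the number of data atoms, and the range of the potential in units of the noise. Our main result is
$$t_{\rm rel}\le (L/\sigma)^K,$$
with $K$ an absolute constant. The bound involves only the one-dimensional marginals of a single measure. No assumption is made on conditional measures, and the dynamics never violates a capacity or leaves an atom unallocated.

Load variances can be controlled by prices. We deduce that, for every instance satisfying the ergodicity condition of [1] and every noise level, there is a toll per atom on each resource with the following effect. From any allocation, the tolled dynamics comes within $\varepsilon$ of the *untolled* Gibbs measure in time polynomial in $L/\varepsilon$.

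Section 2 recalls the model. Section 3 defines the dynamics and proves a lower bound. Section 4 contains the two main results, Theorems 10 and 12. Section 5 gives examples, and Section 6 concludes.

### 1.1 Related work

Logit dynamics in potential games can take time exponential in the inverse noise [2]. Kleer [3] exhibits this with two players and two resources. He restores rapid mixing in extension-parallel congestion games by letting two players swap strategies. Here all moves are unilateral and the access graph is arbitrary.

The closest results concern sampling. Jerrum, Sinclair and Vigoda [4] sample weighted perfect matchings by passing through near-perfect ones, with a separate weight for each pair of holes. Chen and Liu [5] obtain, among much else, an approximation scheme for integer flows with log-concave weights, which covers the partition function of our model. They soften the constraints and then choose external fields by a maximum entropy program. Uniform contingency tables can also be sampled and approximately counted in polynomial time [6]. These algorithms do not bound the convergence time of the constrained unilateral dynamics. Our tolls play a role similar to the hole weights of [4] and the fields of [5].

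The proof repeatedly conditions on the sum of two independent samples, an operation that Gandolfi [7] calls folding. Lemma 4 is a variant of the central-fiber inequality of Leake and Mohammadi Yekta [8, Lemma 3.3], and uses the same kind of induction, which goes back to Csikvári and Imolay [9]. Bounding the congestion of paths through a complementary configuration is due to Jerrum and Sinclair [10]. The new steps are a decomposition of the variance into cycles that is exact for linear functions (Proposition 5), and the execution of those cycles under the capacity constraints (Lemmas 7–9).

## 2 The storage model

### 2.1 Allocations

There are $n$ units, joined by a directed graph. Unit $x$ has $\alpha_x$ atoms to store on its out-neighbors, and unit $y$ can host $\beta_y$ atoms. Put $M=\sum_x\alpha_x\ge1$. A *user* is a unit with $\alpha_x>0$. A *resource* is a unit with $\beta_y>0$ that some user can access. We treat the two roles of a unit as distinct objects and keep only the links from users to resources.

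An *allocation* is a nonnegative integer matrix $W$, supported on the links, such that
$$\sum_yW_{xy}=\alpha_x,\qquad W_y:=\sum_xW_{xy}\le\beta_y .$$
We call $W_y$ the *load* of $y$, and write $\mathcal W$ for the set of allocations. By Hall's theorem [1, Theorem 1], $\mathcal W\neq\emptyset$ if and only if $\sum_{x\in A}\alpha_x\le\sum_{y\in N(A)}\beta_y$ for every set $A$ of users, where $N(A)$ is the set of resources they can access. The ergodicity condition of [1] is
$$\sum_{x\in A}\alpha_x<\sum_{y\in N(A)}\beta_y\qquad\text{for every nonempty set $A$ of users.}\tag{1}$$

We assume that $\mathcal W\ne\emptyset$ and that every resource has a user with access to a second resource. A resource without such a user has only one possible content, and can be deleted together with its users.

**Proposition 1.** *Under (1), no load is constant on $\mathcal W$.*

*Proof.* By (1), Hall's condition survives when any one capacity is lowered by one. Let $x$ have access to $y$ and to $y'\ne y$. Lowering $\beta_y$ gives an allocation in which $y$ is not full. Lowering $\beta_{y'}$ and $\alpha_x$, and then restoring the missing atom, gives an allocation with $W_{xy'}>0$. If $W_y$ were constant, $y$ would not be full in this second allocation either. Then $x$ could move an atom to $y$, a contradiction. ∎

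### 2.2 The potential and the load variance

We consider potentials
$$\Psi(W)=\sum_{x,y}f_{xy}(W_{xy})+\sum_yg_y(W_y),\qquad f_{xy},\ g_y\ \text{concave}.\tag{2}$$
The quadratic functional of [1] equals $C^{agg}\sum W_{xy}^2-\sum C^{con}_yW_y^2$ on $\mathcal W$, up to a constant. It has this form when $C^{agg}\le0$.

For $\gamma\ge0$, the Gibbs measure on $\mathcal W$ is $\pi(W)\propto \mathrm e^{\gamma\Psi(W)}$. Put
$$L=2+n+M+\gamma\big(\max_{\mathcal W}\Psi-\min_{\mathcal W}\Psi\big),\qquad \sigma^2=\min\Big\{1,\ \min_y\operatorname{Var}_\pi(W_y)\Big\}.$$
Since $|\mathcal W|\le n^M$, we have $\log(1/\pi(W))\le L^2$ for every $W$.

## 3 The learning dynamics

All units are always on, and the process starts from an allocation. Each user activates at rate one. A *transfer* moves one atom of a user from one of its resources to another. We consider three rules for an activated user. In the last two, $B$ is the set of allocations that agree with the current one outside the user's row.

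1. Propose each of its transfers with probability $n^{-2}$. If the result $W'$ is an allocation, accept with probability $\min\{1,\pi(W')/\pi(W)\}$.
2. Move to $W'\in B$ with probability $\pi(W')/\pi(B)$. This is log-linear learning.
3. Move to $W'\in B\setminus\{W\}$ with probability $\pi(W')/(\pi(B)-\min\{\pi(W),\pi(W')\})$. This is the algorithm of [1] with its full family of actions.

All three are reversible for $\pi$. The relaxation time $t_{\rm rel}$ is the supremum of the ratio of variance to Dirichlet form. From any start, the total variation distance to $\pi$ at time $t$ is at most $\exp(L^2-t/t_{\rm rel})$. Define
$$\mathcal D(F)=\sum_{\{W,W'\}}\min\{\pi(W),\pi(W')\}\,(F(W)-F(W'))^2,$$
where the sum is over pairs of allocations that differ by one transfer.

*Each rule has Dirichlet form at least $\mathcal D/(2n^2)$.* For the first rule the form is $\mathcal D/n^2$. For the second it is $\sum_x\sum_B\sum_{W\in B}\pi(W)(F(W)-F_B)^2$, where $F_B$ is the conditional mean on $B$. The claim follows by inserting $F_B$ in each term of $\mathcal D$, since a user has at most $n^2$ transfers. The rates of the third rule dominate those of the second.

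**Proposition 2.** *For every $\pi$-reversible dynamics in which each user revises only its own row, at rate one, and for every link $(x,y)$ with $\operatorname{Var}_\pi(W_y)>0$,*
$$t_{\rm rel}\ge\frac{\operatorname{Var}_\pi(W_{xy})}{2\operatorname{Var}_\pi(W_y)} .$$

*Proof.* Only $x$ changes $W_{xy}$, and it changes $W_y$ by the same amount. Let $W\sim\pi$, and let $W'$ result from one revision by $x$. Then $W'\sim\pi$, and the Dirichlet form of $W_{xy}$ is $\frac12\mathbb E(W'_y-W_y)^2\le2\operatorname{Var}_\pi(W_y)$. ∎

**Example 1.** Take resources $y_0,\dots,y_{m+1}$ of capacity one and users $x_1,\dots,x_{m+1}$ with one atom each. User $x_i$ has access to $y_{i-1}$ and $y_i$, and $x_m$ also has access to $y_{m+1}$. Condition (1) holds. Let $\Psi$ count the indices $i\le m$ for which $x_i$ avoids $y_{i-1}$. By symmetry, $x_{m+1}$ uses $y_m$ with probability $1/2$. On the other hand, $y_m$ is empty with probability at most $\mathrm e^{-\gamma m}$. Hence $t_{\rm rel}\ge \mathrm e^{\gamma m}/8$.

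## 4 Analysis of the dynamics

Assume $\sigma>0$. We write $a\lesssim b$ if $a\le(L/\sigma)^Kb$ for an absolute constant $K$. We prove that $\operatorname{Var}_\pi F\lesssim\mathcal D(F)$ in two steps:

1. we bound the variance by a quadratic form whose moves shift one unit of flow around a cycle;
2. we carry out these moves by transfers, borrowing a free slot when the cycle has none.

### 4.1 Allocations as flows

On a finite directed multigraph, a *flow* is an integer vector $X$ indexed by the arcs. Its divergence $\partial X$ is outflow minus inflow at each vertex. We write $[X,Y]$ for the set of flows lying coordinatewise between $X$ and $Y$, and $\mathbf 1_v$ for a unit vector.

A *weight system* $w$ gives each arc $e$ a log-concave function $w_e\ge0$ supported on a finite interval of integers. It has *curvature* $\delta$ if $w_e(j-1)w_e(j+1)\le\mathrm e^{-\delta}w_e(j)^2$ for all $e$ and $j$. Put
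$$w(X)=\prod_ew_e(X_e),\qquad Z(c)=\sum_{\partial X=c}w(X).$$

Our network consists of the users, the resources and a sink $o$. Its arc set $E$ consists of the links and one arc $(y,o)$ for each resource. We may assume $\beta_y\le M$. Let $w_{xy}=\mathrm e^{\gamma f_{xy}}$ on $\{0,\dots,\alpha_x\}$ and $w_{yo}=\mathrm e^{\gamma g_y}$ on $\{0,\dots,\beta_y\}$. Let $b$ equal $\alpha_x$ at users, $0$ at resources and $-M$ at $o$. Setting $X_{yo}=W_y$ identifies allocations with flows of positive weight and divergence $b$, and then $\pi\propto w$.

**Lemma 3.** *The weights can be modified, changing $\pi$ pointwise by a factor between $\mathrm e^{-3}$ and $\mathrm e^3$, so that they have curvature $2/M^2$ and every mean load is at distance at least $\eta=\sigma^2/(50nM^2)$ from the integers.*

*Proof.* Multiply every $w_e(j)$ by $\mathrm e^{-j^2/M^2}$. Also multiply $w_{yo}(j)$ by $\mathrm e^{\theta_yj}$, where the $\theta_y$ are independent and uniform in $[0,1/M]$. The weight of an allocation changes by a factor in $[\mathrm e^{-2},\mathrm e]$.

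The new mean of $W_y$ lies in $[0,M]$. Its derivative in $\theta_y$ is the new variance, which is at least $\mathrm e^{-3}\sigma^2$. So the mean is within $\eta$ of an integer with probability at most $2\mathrm e^3\eta M^2/\sigma^2<1/n$. Some choice of $\theta$ therefore works for all $y$. ∎

Variances and $\mathcal D$ change by bounded factors. Until Theorem 10, $w$ and $\pi$ denote the modified objects, while $L$ and $\sigma$ keep their values.

Put $k_y=\lfloor\mathbb E_\pi W_y\rfloor$. Multiplying $w_{yo}(j)$ by $t^j$ and every $w_{xy}(j)$ by $t^{-j}$ changes neither $\pi$ nor the curvature. We may therefore normalize so that
$$w_{yo}(k_y)=w_{yo}(k_y+1)=\max_jw_{yo}(j)\quad\text{for all }y,\qquad Z(b)=1.\tag{3}$$

### 4.2 Decomposing the variance into cycles

A weight system is *$S$-symmetric* if $w_e(j)=w_e(S_e-j)$ for all $e$ and $j$. The *fold* of $w$ at a flow $S$ is
$$w^S_e(j)=w_e(j)\,w_e(S_e-j).$$
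It is $S$-symmetric and has twice the curvature of $w$. Grouping pairs of flows by their sum gives
$$Z(c)Z(c')=\sum_{\partial S=c+c'}Z^S(c),\tag{4}$$
where $Z^S$ refers to $w^S$.

Call a list $c_1,\dots,c_p$ *intermediate* for $(c,c')$ if, whenever $\partial X=c$ and $\partial X'=c'$, some flow in $[X,X']$ has one of the divergences $c_i$. We need two cases.

**(I1)** If $c+c'=2b$, then $b$ alone is intermediate. Indeed, the arcs on which $X+X'$ is odd form a graph with even degrees. Give it an Eulerian orientation, and round $(X+X')/2$ up on the arcs that agree with this orientation and down on the others. Since the orientation can be reversed, the direction of rounding on one odd arc can be prescribed.

**(I2)** If $c_u>c'_u$, the vectors $c-\mathbf 1_u+\mathbf 1_v$ with $c_v<c'_v$ are intermediate. This follows by decomposing $X-X'$ into paths and cycles.

**Lemma 4.** *On any multigraph, let $c_1,\dots,c_p$ be intermediate for $(c,c')$.*

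*(a) If $w$ is $S$-symmetric and $\partial S=c+c'$, then $Z(c)\le\sum_iZ(c_i)$.*

*(b) For every weight system, $Z(c)Z(c')\le\sum_iZ(c_i)Z(c+c'-c_i)$.*

*Proof.* By (4), (a) implies (b). A symmetric log-concave function is a nonnegative combination of indicators of symmetric intervals. So it suffices to prove (a) when $w$ is the indicator of a box $B=S-B$. We use induction on $|B|$.

Put $u=Z(c)$, $v_i=Z(c_i)$ and $v=\sum_iv_i$. By reflection, $Z(c')=u$ and $Z(c+c'-c_i)=v_i$. The fold at $S$ is $B$ itself, and every other fold $B\cap(S'-B)$ is smaller. Hence (4) and the induction hypothesis give
$$u^2-u\le\sum_i(v_i^2-v_i)\le v^2-v .$$
If $u\ge1$, then $v\ge1$, by applying the definition of an intermediate list to a pair $X,\,S-X$. Thus $u\le v$. ∎

Two flows of positive weight and divergence $b$ are *adjacent* if they differ by one unit around a simple cycle of the underlying undirected multigraph. A *cycle form* is
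$$\mathcal K(F)=\sum_{\{X,Y\}\text{ adjacent}}\kappa(X,Y)(F(X)-F(Y))^2,\qquad\kappa\ge0 .$$
For a flow $U$, let $\kappa[U]$ be the sum of $\kappa(X,Y)$ over the pairs with $U\in[X,Y]$. For quadratic forms, write $Q\preceq Q'$ if $Q(F)\le Q'(F)$ for all $F$, *with equality for all linear $F$*.

**Proposition 5.** *There is a cycle form with $\operatorname{Var}_\pi\preceq\mathcal K$ such that, for every flow $U$,*
$$\kappa[U]\le 2M^3|E|\log(2M)\; w(U)\,Z(2b-\partial U).$$

*Proof.* For any weight system, let
$$V_w(F)=\tfrac12\sum_{\partial X=\partial Y=b}w(X)w(Y)(F(X)-F(Y))^2 .$$
This is $Z(b)^2$ times the variance. If $w$ is $S$-symmetric with $\partial S=2b$, we simply call it symmetric, and we also let
$$R_w(F)=\tfrac12\sum_{\partial X=b}w(X)(F(X)-F(S-X))^2 .$$
Then
$$V_w=\sum_{\partial S=2b}R_{w^S},\qquad\text{and}\qquad \tfrac12Z(b)R_w\preceq V_w\quad\text{for symmetric }w.\tag{5}$$
The second relation holds because $X$ and $S-X$ have the same law, with mean $S/2$. Say that a symmetric system has *cost* $A$ if $R_w\preceq\mathcal K$ for some cycle form with $\kappa[U]\le Aw(U)$ for all $U$.

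*Step 1: unit boxes.* On any multigraph, let $w$ be the indicator of a box $B=S-B$, with $\partial S=2b$, whose sides have one or two points. Call an arc *open* if its side has two. We construct a cycle form with $R_w\preceq\mathcal K$ such that
$$\sum\{\kappa(X,Y):\ U\in[X,Y],\ X_e\ne Y_e\}\le1\qquad\text{for all }U\text{ and }e.\tag{6}$$
In particular, the cost is at most the number of open arcs.

We use induction on $|B|$. Let $k=Z(b)$. If $k\le1$, take $\kappa=0$. If $k=2$, the two flows are adjacent, since otherwise a cycle of their difference would give a third. Give this pair weight one.

If $k>2$, the fold at $S$ is $B$ itself, so (5) gives $(k/2-1)R_w\preceq\sum_{S'\ne S}R_{w^{S'}}$. Take the sum of the cycle forms of these smaller boxes, divided by $k/2-1$.

To check (6), fix $U\in B$ and an open arc $e$. A fold $S'$ can contribute only if $U'=S'-U$ satisfies
$$U'\in B,\qquad \partial U'=2b-\partial U,\qquad U'_e\ne U_e .$$
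We claim that there are at most $k/2$ such $U'$. Delete $e$, and let $c$ and $c'$ be the divergences of $U'$ and $S-U'$ on the remaining arcs. These do not depend on $U'$. Any two flows with these divergences, extended by the two values of $e$, have a sum of divergence $2b$. By (I1), with the rounding prescribed on $e$, the vector $b-U_e\,\partial\mathbf 1_e$ is intermediate for $(c,c')$. Lemma 4(a) now bounds the number of $U'$ by the number of flows in $B$ with divergence $b$ and value $U_e$ on $e$. By reflection, that number is $k/2$.

One of these $U'$ is $S-U$, which gives the excluded fold $S'=S$. So at most $k/2-1$ folds contribute, each at most one. This proves (6).

*Step 2: large curvature.* On our network, let $w$ be symmetric, with supports in $\{0,\dots,M\}$ and curvature $2\log(2M)$. We show that it has cost $M|E|$.

Fix $e$, and put $v_m=w_e((S_e+m)/2)$ for $m\ge0$ of the same parity as $S_e$. Symmetry and curvature give $v_{m+2}\le v_m/(2M)$, and $v_m=0$ for $m>M$. Set $a_m=0$ for $m>M$, and define the remaining $a_m$ in decreasing order of $m$ by
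$$a_m=v_m-\sum_{i\ge1}\binom{m+2i}{i}a_{m+2i}.$$
The binomial coefficient in each nonzero term is at most $M^i$, so induction gives $0\le a_m\le v_m$. By construction,
$$w_e(j)=\sum_ma_m\binom{m}{j-(S_e-m)/2}.$$
Cost is preserved under nonnegative combinations. We may thus assume that each $w_e$ is a single binomial coefficient, with parameter $m_e\le M$.

Replace $e$ by $m_e$ parallel arcs with values in $\{0,1\}$ and one more with the fixed value $(S_e-m_e)/2$. This gives a symmetric unit box in which each flow $U$ has exactly $w(U)$ lifts. Project the form of Step 1 by adding the values on parallel arcs. Adjacent flows project to adjacent or equal flows, and linear functions lift to linear functions. A flow between the projections of a pair has a lift between that pair. The cost is therefore at most $M|E|$.

*Step 3: unfolding.* Suppose that all folds of $w$ have cost $A$. Adding their forms gives $V_w\preceq\mathcal K$ with
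$$\kappa[U]\le A\sum_{\partial S=2b}w(U)w(S-U)=A\,w(U)Z(2b-\partial U).\tag{7}$$
If $w$ is itself symmetric, then $Z(2b-\partial U)\le Z(b)$ by Lemma 4(a) and (I1). By (5), $w$ then has cost $2A$. (If $Z(b)=0$, it has cost zero.)

Thus halving the curvature at most doubles the cost. By Step 2, every symmetric system with supports in $\{0,\dots,M\}$ and curvature $2/M^2$ has cost $2M^2\log(2M)\cdot M|E|$. Now apply (7) to the weights of $\pi$. ∎

Fix this form. Since $\mathcal K-\operatorname{Var}_\pi$ is positive semidefinite and vanishes on linear functions, polarization gives, for every $F$ and every arc $e$,
$$\operatorname{Cov}_\pi(F,X_e)=\sum_{\{X,Y\}}\kappa(X,Y)(F(X)-F(Y))(X_e-Y_e).\tag{8}$$

Call a flow $U$ *near* if $\partial U-b$ vanishes at all users and has $\ell_1$ norm at most $8$.

**Lemma 6.** *Every near flow satisfies $\kappa[U]\lesssim w(U)$.*

*Proof.* Write $\pi(W_y=j)=w_{yo}(j)a_j$, where $a_j$ is a partition function on the network without the arc $(y,o)$. Lemma 4(b) with (I2) gives $a_ia_j\le a_{i+1}a_{j-1}$ for $i<j$. So the law of $W_y$ is log-concave on an interval, and hence unimodal.

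By Lemma 3, the events $W_y\le k_y$ and $W_y>k_y$ each have probability at least $\eta/M$. Each therefore contains a value of probability at least $\eta/M^2$. By unimodality, $k_y$ and $k_y+1$ both have probability at least $\eta/M^2$.

Put $z(d)=Z(b+d)$. By (3), changing $X_{yo}$ between $k_y$ and $k_y+1$ preserves the weight. Hence $z(\pm(\mathbf 1_y-\mathbf 1_o))\ge\eta/M^2$. For $u\neq v\neq t$, Lemma 4(b) with (I2) gives
$$z(\mathbf 1_u-\mathbf 1_v)\,z(\mathbf 1_v-\mathbf 1_t)\le z(\mathbf 1_u-\mathbf 1_t).$$
Taking $t=u$ yields $z(\pm(\mathbf 1_y-\mathbf 1_o))\lesssim1$. Taking $t=o$ then yields $z(\mathbf 1_u-\mathbf 1_v)\lesssim1$ for any two resources. Finally, if $d_u>0$, the same lemma gives
$$z(d)\le\sum_{v:\,d_v<0}z(d-\mathbf 1_u+\mathbf 1_v)\,z(\mathbf 1_u-\mathbf 1_v).$$
At most four applications show that $z(b-\partial U)\lesssim1$ for near $U$. Proposition 5 completes the proof. ∎

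### 4.3 Executing the cycles

We use an auxiliary chain in which each resource declares whether it is ready to give an atom or to take one.

A *marked state* is a triple $\zeta=(W,h,s)$. Here $W$ is a nonnegative integer matrix on the links with row sums $\alpha$, $h_y\in\{0,\dots,\beta_y-1\}$, and $s_y\in\{0,1\}$. Resource $y$ has *window* $\{h_y,h_y+1\}$, *bit* $s_y$ and *booked load* $h_y+s_y$. It is *giving* if $s_y=1$ and *taking* otherwise. It is *regular* if it is giving with booked load above $k_y$, or taking with booked load at most $k_y$. If $I(\zeta)$ is the number of irregular resources, put
$$\mu(\zeta)=n^{-I(\zeta)}\prod_{x,y}w_{xy}(W_{xy})\prod_y\min\{w_{yo}(h_y),\,w_{yo}(h_y+1)\}.$$

Booked loads need not equal the loads of $W$. Let $\Sigma$ be the set of marked states in which they all do. For a near flow $U$ of positive weight, let $U^\circ$ be the marked state with matrix $(U_{xy})$, booked loads $U_{yo}$, and all resources regular. By (3), $\mu(U^\circ)=w(U)$.

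There are two kinds of move.

- A *transfer* $(x,y,y')$ is legal if $y$ is giving, $y'$ is taking and $W_{xy}>0$. It moves one atom of $x$ from $y$ to $y'$ and exchanges the two bits. Windows do not change.
- A *flip* at $y$ changes the bit and shifts the window so as to preserve the booked load. It is legal if the new window is in range.

The auxiliary chain holds with probability $1/2$. Otherwise it proposes a uniformly chosen move from the list of all transfers and flips. A legal move is accepted if an independent uniform variable in $[0,1]$ is at most $\mu(\zeta')/\mu(\zeta)$. This chain is reversible for $\mu$ on the set of *all* marked states, and it preserves $\Sigma$.

Flipping a regular resource multiplies $\mu$ by at most $1/n$. So the states of $\Sigma$ with matrix $W$ have total weight at most $\mathrm e\,\pi(W)$. Define $\widehat{\mathcal D}$ in the same way as $\mathcal D$, using $\mu$ and the moves within $\Sigma$. It follows that
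$$\widehat{\mathcal D}(G)\le\mathrm e\,\mathcal D(F)\qquad\text{when }G(W,h,s)=F(W).\tag{9}$$

We use the standard path bound in the following form.

**(P)** Consider a measure on paths in $\Sigma$ of length $\lesssim1$. Suppose that the paths visiting any state $\zeta$ have total mass $\lesssim\mu(\zeta)$. Then the integral of $(G(\text{start})-G(\text{end}))^2$ is $\lesssim\widehat{\mathcal D}(G)$.

This follows from the Cauchy–Schwarz inequality, since a path that uses a move visits both of its endpoints.

Call an adjacent pair $\{X,Y\}$ *blocked* if its cycle avoids $o$ and all the resources on the cycle have the same bit in $X^\circ$, and hence in $Y^\circ$. Call the other pairs *free*.

**Lemma 7.** *For every $G:\Sigma\to\mathbb R$,*
$$\sum_{\rm free}\kappa(X,Y)(G(X^\circ)-G(Y^\circ))^2\lesssim\widehat{\mathcal D}(G).$$

*Proof.* Suppose first that the cycle contains $o$. Then $Y$ is obtained from $X$ by a chain of transfers $y_0\to y_1\to\dots\to y_\ell$, with distinct resources and distinct users. Starting from $X^\circ$, flip the two ends if necessary so that $y_0$ is giving and $y_\ell$ is taking.

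Let $0=p_1<\dots<p_r$ be the indices of the giving resources, and put $p_{r+1}=\ell$. For $j=r,r-1,\dots,1$, perform in order the transfers from $y_{p_j}$ up to $y_{p_{j+1}}$. All are legal, and the inner bits return to their initial values. Flipping the ends if necessary now gives $Y^\circ$.

If the cycle avoids $o$, one of its transfers goes from a giving to a taking resource. Perform it first. The remaining transfers form a chain from a giving to a taking resource, which we treat as above, with no flips.

Give this path mass $\kappa(X,Y)$. At any of its states $\zeta$, the transfers already performed form at most two intervals of the chain or cycle. In particular, at most six resources are irregular.

Define a flow $U$ as follows. On the links it equals the matrix of $\zeta$. On an arc $(y,o)$ it equals whichever of $X_{yo}$ and $Y_{yo}$ has the smaller weight. Then $U\in[X,Y]$, and $U$ is near. Every window of $\zeta$ is the window of $X^\circ$, the window of $Y^\circ$, or $\{X_{yo},Y_{yo}\}$. Hence $w(U)\le n^6\mu(\zeta)$.

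Given $\zeta$, the flow $U$ is determined by its divergence, so it has $\lesssim1$ possible values. Lemma 6 and (P) give the claim. ∎

The identity (8) now shows that no resource waits long, from any starting allocation.

**Lemma 8.** *There is $T\lesssim1$ such that, for every allocation $X$ and every resource $q$, the auxiliary chain started at $X^\circ$ changes the bit of $q$ within $T$ steps with probability at least $1/2$.*

*Proof.* Let $A\subset\Sigma$ be either $\{s_q=0\}$ or $\{s_q=1\}$. Let $G$ vanish outside $A$, and put $F(X)=G(X^\circ)$. On the support of $F$, the difference between $X_{qo}$ and its mean has constant sign and modulus at least $\eta$. Therefore
$$\eta\,\mathbb E_\pi F^2\le|\operatorname{Cov}_\pi(F^2,X_{qo})|.$$
Apply (8) to $F^2$ and the arc $(q,o)$. Only cycles through $o$ contribute, and their pairs are free. By Cauchy–Schwarz, Lemma 7 and Lemma 6 applied to allocations,
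$$\eta^2(\mathbb E_\pi F^2)^2\le\sum_{\rm free}\kappa\,(F(X)-F(Y))^2\ \sum_{\rm free}\kappa\,(F(X)+F(Y))^2\lesssim\widehat{\mathcal D}(G)\,\mathbb E_\pi F^2 .$$
So $\mathbb E_\pi F^2\lesssim\widehat{\mathcal D}(G)$.

Next, join each $\zeta\in\Sigma$ to the regular state with the same matrix by flipping its irregular resources one at a time. Give this path mass $\mu(\zeta)$. The paths through $\zeta'$ have total mass at most $(1+1/n)^n\mu(\zeta')$. By (P) and the previous bound, $\sum_\Sigma\mu G^2\lesssim\widehat{\mathcal D}(G)$.

The chain is lazy and has at most $n^3+n$ possible proposals. Its kernel, killed outside $A$, therefore has norm at most $1-\rho$ on $\ell^2(\mu)$, with $1/\rho\lesssim1$. The probability of staying in $A$ for $T$ steps from $X^\circ$ is at most $(\mu(\Sigma)/\pi(X))^{1/2}(1-\rho)^T$. Since $\mu(\Sigma)\le\mathrm e$ and $\log(1/\pi(X))\lesssim1$, some $T\lesssim1$ makes this at most $1/2$. ∎

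To execute a blocked cycle, we run the chain until it releases one resource of the cycle, rotate the cycle, and then retrace the run.

**Lemma 9.** *For every $G:\Sigma\to\mathbb R$,*
$$\sum_{\rm blocked}\kappa(X,Y)(G(X^\circ)-G(Y^\circ))^2\lesssim\widehat{\mathcal D}(G).$$

*Proof.* Fix a blocked pair with cycle $C$, and suppose first that all resources on $C$ are giving. For every near $U\in[X,Y]$, run a copy $\zeta^U_t$ of the chain from $U^\circ$. All copies use the same proposals and uniform variables. They start with the same windows and bits, because $C$ avoids $o$. Let $\tau$ be the first step at which a bit on $C$ changes in copy $X$ or copy $Y$. By Lemma 8, $\mathbb P(\tau\le T)\ge1/2$.

*Before step $\tau$, all copies make the same moves, and none of these moves involves a resource of $C$.* We check this by induction on the step. A flip, or a transfer between resources outside $C$, does not depend on the values on the arcs of $C$. A transfer into a resource of $C$ is illegal. A transfer $(x,z,y)$ with $z\in C$ and $y\notin C$ involves at most one arc of $C$, namely $(x,z)$. On that arc, $U$ agrees with $X$ or with $Y$. So copy $U$ rejects the transfer whenever both of those copies do.

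*The path.* The move at step $\tau$ is either a flip at some $z\in C$, or a transfer $(x,z,y)$ with $z\in C$ and $y\notin C$. Call it *special* if it is a transfer and $(x,z)$ is an arc of $C$. In that case, name the pair so that $X_{xz}>Y_{xz}$. The ratio $w_{xz}(j-1)/w_{xz}(j)$ is nondecreasing in $j$, so copy $X$ accepts the move. A move that is not special is accepted by every copy.

Write the transfers that lead from $X$ to $Y$ as $z=y_0\to y_1\to\dots\to y_\ell=z$, numbered $1,\dots,\ell$. In the special case, transfer $1$ belongs to $x$. On the event $\tau\le T$, form the following path in $\Sigma$.

1. Follow $\zeta^X_0,\dots,\zeta^X_\tau$. Now $z$ is taking.
2. Perform transfers $\ell,\ell-1,\dots,2$. Let $\xi_i$ be the state after transfer $i+1$. Its only taking resource on $C$ is $y_i$.
3. If the move was not special, perform transfer $1$, which leads to $\zeta^Y_\tau$. If it was special, perform $(x,y,y_1)$, which leads to $\zeta^Y_{\tau-1}$.
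4. Follow copy $Y$ backwards to $Y^\circ$.

Weight these paths by $2\kappa(X,Y)$ times their probability. They join $X^\circ$ and $Y^\circ$, have length at most $2T+n$, and have total mass at least $\kappa(X,Y)$.

*Congestion.* Let $P$ be the kernel of the chain on all marked states. By Lemma 6 and the invariance of $\mu$, for each $t$ and each marked state $\zeta$,
$$\sum_{\{X,Y\}}\kappa(X,Y)\sum_{\text{near }U\in[X,Y]}\mathbb P(\zeta^U_t=\zeta)\ \lesssim\ \sum_{\text{near }U}\mu(U^\circ)P^t(U^\circ,\zeta)\ \le\ \mu(\zeta).\tag{10}$$
Summing over $t\le T$ bounds the visits in parts 1 and 4.

For $\xi_i$, let $U$ be obtained from $X$ by applying transfers $i+1,\dots,\ell$ to the links only. This is a near flow in $[X,Y]$. It agrees with $X$ on every arc used at step $\tau$, so copy $U$ accepts that step. Consequently, $\xi_i$ is $\zeta^U_\tau$ with the bits of $z$ and $y_i$ exchanged. Given $\xi_i$, there are at most $n^2$ possibilities for $\zeta^U_\tau$, each of weight at most $n^2\mu(\xi_i)$. So (10), summed over $t\le T$, bounds these visits as well, and (P) applies.

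If all resources on $C$ are taking, the argument is the mirror image. Transfers out of $C$ are illegal before $\tau$. A special move is a transfer $(x,y,z)$ with $(x,z)$ on $C$, and we name the pair so that $X_{xz}<Y_{xz}$. Copy $X$ again accepts it, and transfer $\ell$ belongs to $x$. In part 2 we perform transfers $1,\dots,\ell-1$. In part 3 we perform transfer $\ell$, or $(x,y_{\ell-1},y)$ in the special case. The congestion bound is unchanged. ∎

### 4.4 Convergence time and tolls

We now return to the original Gibbs measure.

**Theorem 10.** *There is an absolute constant $K$ with the following property. For every network, every potential of the form (2) and every $\gamma\ge0$ with $\sigma>0$, each of the three dynamics of Section 3 satisfies*
$$t_{\rm rel}\le(L/\sigma)^K .$$

*Proof.* Given $F$, put $G(W,h,s)=F(W)$. For the modified measure, Proposition 5, Lemmas 7 and 9, and (9) give
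$$\operatorname{Var}_\pi F\le\mathcal K(F)\lesssim\widehat{\mathcal D}(G)\le\mathrm e\,\mathcal D(F).$$
By Lemma 3, $\operatorname{Var}_\pi F\lesssim\mathcal D(F)$ also holds for the original measure. Each of the three Dirichlet forms is at least $\mathcal D/(2n^2)$. ∎

**Corollary 11.** *Consider any of the three dynamics.*

*(a) Take a family of instances in which every resource is contested, meaning that $\max_x\operatorname{Var}_\pi(W_{xy})\ge L^{-O(1)}$ for every $y$. Then $t_{\rm rel}\le L^{O(1)}$ if and only if $\sigma\ge L^{-O(1)}$.*

*(b) Suppose that, from every allocation, each load changes within expected time $H$. Then $t_{\rm rel}\le(L+H)^{O(1)}$.*

*Proof.* Part (a) combines Theorem 10 with Proposition 2. (A contested resource with constant load makes the chain reducible.)

For (b), let $j$ be the most likely value of $W_y$, and put $p=\pi(W_y\ne j)$. In stationarity, the expected number of exits from $\{W_y=j\}$ during time $2H$ is at least $(1-p)/2$, by Markov's inequality. It equals the expected number of entrances, which is at most $2Hnp$. Two independent copies of $W_y$ differ with probability at least $p$. Hence $\operatorname{Var}_\pi(W_y)\ge p/2\ge1/(2+8nH)$, and Theorem 10 applies. ∎

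Given tolls $\lambda=(\lambda_y)$, let $\Psi_\lambda(W)=\Psi(W)-\sum_y\lambda_yW_y$, and let $\pi_\lambda$ be its Gibbs measure. This potential again has the form (2). A user needs to know only the tolls of its own resources.

**Theorem 12.** *There is an absolute constant $K'$ with the following property. Assume (1), and let $\gamma>0$ and $0<\varepsilon<1$. Then there are tolls $\lambda\ge0$ such that each of the three dynamics for $\Psi_\lambda$, started from any allocation, is within total variation distance $\varepsilon$ of the untolled measure $\pi$ at all times $t\ge(L/\varepsilon)^{K'}$.*

*Proof.* Let $Q$ be the convex hull of the load vectors. Let $\nu_0$ be a probability on $\mathcal W$ whose mean load vector is the centroid of $Q$. By Proposition 1, for each $y$ there is an allocation $W^{(y)}$ whose load at $y$ differs from $\mathbb E_\pi W_y$ by at least $1/2$. Put $r=\varepsilon^2/((n+1)L^2)$ and
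$$\nu=\Big(1-r-\sum_yr_y\Big)\pi+r\nu_0+\sum_yr_y\delta_{W^{(y)}},$$
where the $r_y$ are independent and uniform in $[0,r]$.

The mean $\mathbb E_\nu W_y$ is affine in $r_y$, with slope of modulus at least $1/2$. So it lies within $\eta'=r/(5nM)$ of an integer with probability at most $4M\eta'/r<1/n$. Fix the $r_y$ so that this happens for no $y$. By convexity of relative entropy,
$$D(\nu\|\pi)\le(n+1)rL^2=\varepsilon^2 .$$

Since $\nu$ has full support, its mean load vector lies in the relative interior of $Q$. By the usual maximum entropy duality, some $\pi_\lambda$ has the same mean loads. The total load is constant, so we may add a constant to all tolls and take $\lambda\ge0$. Loads are integers, so every load has variance at least $\eta'^2$ under $\pi_\lambda$.

The function $\phi=\log(\pi_\lambda/\pi)$ is affine in the loads. Hence
$$0\le D(\pi_\lambda\|\pi)=\mathbb E_\nu\phi=D(\nu\|\pi)-D(\nu\|\pi_\lambda)\le\varepsilon^2 .$$
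By Pinsker's inequality, $\pi_\lambda$ is within $\varepsilon/\sqrt2$ of $\pi$.

It remains to bound the range of $\gamma\Psi_\lambda$. The affine function $L^2-\phi$ is nonnegative on $Q$ and has $\nu$-mean at most $L^2$. Its value at the centroid is therefore at most $L^2/r$. By the Minkowski–Radon inequality, a nonnegative affine function on a convex body of dimension at most $n$ is at most $n+1$ times its value at the centroid. So $\phi$ has range at most $(n+1)L^2/r$.

Both $L$ and $1/\sigma$ for the tolled instance are thus polynomial in $L/\varepsilon$. By Theorem 10, the dynamics is within $\varepsilon/4$ of $\pi_\lambda$ after polynomial time. ∎

**Remark.** For $\Delta>0$, take $\gamma=(M\log n+\log(1/\varepsilon))/\Delta$. Then $\pi(\Psi\le\max\Psi-\Delta)\le\varepsilon$. The tolled dynamics is therefore within $\Delta$ of the optimum of $\Psi$ with probability at least $1-2\varepsilon$, after a time polynomial in $n$, $M$, $1/\varepsilon$ and $(\max\Psi-\min\Psi)/\Delta$. In Example 1, the tolls give an exponential improvement in the time needed to approach $\pi$.

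## 5 Examples

The first two examples need no tolls. The last two show the limits of Theorem 10.

**Example 2.** Suppose that all users can access the same $m$ resources, and that $\beta_y$, $g_y$ and $f_{xy}$ do not depend on $y$. The users may otherwise be arbitrary. Each mean load is $M/m$. If $m$ does not divide $M$, then $\sigma\ge1/m$, and so $t_{\rm rel}\le L^{O(1)}$ at every noise level. The slow two-player example in [3] has $M=m=2$.

**Example 3.** Take a vertex-transitive graph of out-degree at least two, such as the complete graphs simulated in [1]. Let $\alpha_x=a$ for all $x$, and let the common capacity be at least $a+1$. Use the quadratic potential with $C^{agg}\le0\le C^{con}$, and put $\rho=\exp(-2\gamma(|C^{agg}|+C^{con}))$.

If all loads equal $a$, a fixed user can move an atom from its largest entry to another resource. This multiplies the weight by at least $\rho$, and the result determines the original allocation. So the loads are unequal with probability at least $\rho/2$, in which case $\sum_y(W_y-a)^2\ge2$. By symmetry $\sigma^2\ge\rho/n$. Hence $t_{\rm rel}\le(L/\rho)^{O(1)}$, with an exponent independent of the degree and of the spare capacity.

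**Example 4.** Concavity is needed. Take two users with an odd number $a$ of atoms each, two resources of capacity $a+1$, and $\gamma\Psi=a^{-1}\sum W_{xy}^2$. Then $L=O(a)$. A transfer changes $\gamma\Psi$ by at most $2$, so the argument of Example 3 bounds $\sigma$ below by a constant.

The event $W_{11}<a/2$ has probability $1/2$, and any revision changes $W_{11}$ by at most $2$. The states with $|W_{11}-a/2|\le2$ have $\gamma\Psi=a+O(1)$, while the maximum is $2a$. So $t_{\rm rel}$ is exponential in $a$.

**Example 5.** When actions are restricted to single atoms, the acceptance rule matters. The rule of [1] then divides $\pi(W')$ by the larger of two sums, the total weight reachable by the user from $W$ and that reachable from $W'$. Take one user with five atoms, two resources of capacity five, and $\Psi=-\sum W_{xy}^2$. That rule leaves $(0,5)$ at rate at most $\mathrm e^{-4\gamma}$, although $\sigma\ge1/2$. This is why our single-atom dynamics uses the Metropolis rule.

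## 6 Conclusions

For separable concave potentials, the allocation game converges in polynomial time as soon as every load fluctuates, and suitable tolls always bring this about under the strict Hall condition. The exponents produced by the proof are large, and we have not tried to reduce them. Theorem 12 chooses the tolls using global information. We leave open whether resources can learn suitable tolls in polynomial time by observing only their own loads. We have also not estimated the duration of the initial phase of [1], in which the allocation is still incomplete.
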